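# ESCAPING THE QUASI BLACK HOLE IN LARGE DIMENSION: A GLOBAL MINIMUM IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouillard and Jacquet model the loss of a neural network by the product $L_m(.)$ of the squared distances to $m$ global minima in dimension $n$. For random minima with $\log m=o(n)$, they find that gradient descent falls into a fake minimum and needs exponentially many restarts. We ask whether the same loss defeats every method which only evaluates it. The answer is no. A randomized algorithm comes within distance $\epsilon$ of a global minimum after a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$. The evaluations are made at real points and to polynomially many digits. This holds for every position of the minima when $\log m=O(n\log n)$. In even dimension $m$ is unrestricted and the cost is polynomial in $\log m$. The algorithm maximizes a derivative of high order of $\log L_m$ by searching random planes. High precision is necessary: if $\log L_m$ is known only up to $m^{3/4}$, every algorithm needs $e^{\Omega(\sqrt m)}$ evaluations in the random model.

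***Index Terms***— gradient descent, large dimension, query complexity, logarithmic potential

## 1. INTRODUCTION

When the training of a Deep Neural Network (DNN) fails, there are two possible explanations. The optimizer may make poor use of the loss, or the values of the loss may not reveal where the good coefficients are. A better algorithm can help only in the first case.

Take the example of [1], a DNN which should compute the maximum of $N$ numbers. It has $n=\Theta(N^2)$ coefficients, and its symmetries produce $m=e^{\Theta(N\log N)}$ optimal coefficient vectors. The model proposed in [1] for this situation is
$$L_m(\mathbf z)=\prod_{i=1}^m\|\mathbf z-\mathbf b_i\|^2 .$$
For random $\mathbf b_i$, the attractions of the minima add up to a "black hole" near their centroid. According to [1], the only remedy is to restart, at a cost at least proportional to $e^{bn}/(mn^2)$ for some $b>0$.

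Does the black hole really hide the global minima? This paper shows that it does not, even when an adversary places them.

### 1.1. Earlier work

The critical points of $L_m$ were studied by Bauer, Catanese and Di Scala [2], who showed that it can have arbitrarily many non-global local minima. Its convexity at high levels is studied in [3].

On the algorithmic side, $L_m$ is a polynomial of degree $2m$ given by a black box. Black box factorization [4] has a cost polynomial in the degree, hence exponential in $N$ in our example. Univariate root finders such as [5] evaluate the polynomial at complex points. The closest result is due to Louis and Vempala [6]. They find the largest root of a *real-rooted* univariate polynomial with a number of evaluations logarithmic in the degree. We borrow their idea of computing high derivatives of the logarithm by finite differences. We know of no earlier method which finds a zero of $L_m$ from real evaluations at a cost polynomial in $n$ and $\log m$.

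### 1.2. High derivatives and cancellation

Let $U=\log L_m$ and $d(\mathbf z)=\min_i\|\mathbf z-\mathbf b_i\|$. For a unit vector $\mathbf v$, let $\theta_i$ be its angle with $\mathbf z-\mathbf b_i$. Expanding $\log(r^2+2rt\cos\theta+t^2)=2\operatorname{Re}\log(r+te^{\mathrm i\theta})$ gives, for $k\ge1$,
$$\partial_{\mathbf v}^kU(\mathbf z)=2(-1)^{k-1}(k-1)!\sum_{i=1}^m\frac{\cos k\theta_i}{\|\mathbf z-\mathbf b_i\|^k},\qquad |\partial_{\mathbf v}^kU(\mathbf z)|\le\frac{2m\,(k-1)!}{d(\mathbf z)^k}.\tag{1}$$
A large derivative therefore certifies that a global minimum is near.

In [6] all the terms of this sum have the same sign, so the sum also estimates the distance. Here they oscillate and may cancel almost completely. Moreover, in large dimension we cannot inspect a whole neighborhood. Our algorithm does not estimate $d(\mathbf z)$. We show instead that the derivative can always be doubled, however much cancellation there is.

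## 2. THE MODEL AND RESULT

We fix $n\ge2$, an accuracy $0<\epsilon\le1$ and a failure probability $0<p\le1/2$. Our assumptions are the following.

1) The unknown points $\mathbf b_1,\dots,\mathbf b_m$ lie in the unit ball of $\mathbb R^n$. We assume no randomness and no separation.

2) The algorithm queries an *oracle of tolerance* $\nu$. This is any function $\tilde U:\mathbb R^n\to\mathbb R$ such that $|\tilde U(\mathbf x)-U(\mathbf x)|\le\nu$ whenever $d(\mathbf x)\ge\epsilon/2$.

3) The cost is the number of queries and of elementary operations on real numbers.

Let $D$ be the least positive integer such that
$$\binom{n+D-1}{D}>m\qquad\text{or}\qquad 2D=n .$$
The binomial coefficient is at least $(1+D/(n-1))^{n-1}$, so $D\le n\,m^{1/(n-1)}$. In particular:

- $D\le n$ when $m\le2^{n-1}$, which includes the regime of [1];
- $D=n^{O(1)}$ when $\log m=O(n\log n)$;
- $D\le n/2$ for every $m$ when $n$ is even.

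**Theorem 1** *Let $\ell=\log(8m/\epsilon)$ and $\Gamma=(nD\log\ell)^C$, where $C$ is a suitable absolute constant. There is a randomized algorithm of cost at most $\Gamma\ell^2\log(1/p)$ with the following property. For all $\mathbf b_1,\dots,\mathbf b_m$ and every oracle of tolerance $\nu\le e^{-\Gamma\ell}$, with probability at least $1-p$ it returns a point $\mathbf z$ such that $d(\mathbf z)<\epsilon$.*

The algorithm needs only an upper bound on the number of points, which then plays the role of $m$. Section 3 proves the two main estimates and Section 4 completes the proof. Section 5 returns to DNNs and shows that a small tolerance is necessary.

## 3. STRATEGY OF PROOF

Fix $\mathbf z$ with $d(\mathbf z)>0$ and an integer $k\ge4$. The function
$$P(\mathbf w)=\partial_{\mathbf w}^kU(\mathbf z)$$
is a real form (homogeneous polynomial) of degree $k$, which we extend to $\mathbb C^n$.

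The proof has two steps. First, a small random *complex* tilt of the direction greatly increases $|P|$. Second, a large derivative in a complex direction forces a large finite difference in a *real* direction, at one of a short list of points in a plane.

### 3.1. The direction analysis

In even dimension $\Delta^{n/2}U=0$ away from the minima. In odd dimension no power of the Laplacian annihilates the logarithm. We obtain a substitute from the fact that the minima lie on a cone of small degree.

In any orthonormal coordinates, put
$$\mathcal T_{j,a}=x_a\Delta-(n-2j-2)\partial_a\qquad(j\ge0,\ 1\le a\le n).$$
These are flat versions of the Thomas operator of conformal geometry [7]. For a form $Q(\mathbf x)=\sum Q_{a_1\dots a_D}x_{a_1}\cdots x_{a_D}$ with symmetric coefficients, put
$$Q(\mathcal T)=\sum Q_{a_1\dots a_D}\,\mathcal T_{D-1,a_D}\cdots\mathcal T_{0,a_1}.$$

**Lemma 1** *There is a nonzero form $Q$ of degree $D$ such that $Q(\mathcal T)P=0$.*

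**Proof** Move the origin to $\mathbf z$. For a point $\mathbf b$, let $\phi_j(\mathbf x)$ be the $j$-th derivative of $\log s$ evaluated at $s=\|\mathbf x-\mathbf b\|^2$. Since $s\phi_{j+2}=-(j+1)\phi_{j+1}$, we have
$$\partial_a\phi_j=2(x_a-b_a)\phi_{j+1},\qquad \Delta\phi_j=2(n-2j-2)\phi_{j+1}.$$
Hence $\mathcal T_{j,a}\phi_j=2(n-2j-2)\,b_a\,\phi_{j+1}$, and
$$Q(\mathcal T)\log\|\mathbf x-\mathbf b\|^2=Q(\mathbf b)\,\phi_D(\mathbf x)\prod_{j=0}^{D-1}2(n-2j-2).$$
If $2D=n$, the product vanishes and any $Q$ will do. Otherwise the space of forms of degree $D$ has dimension greater than $m$, and we choose $Q\neq0$ vanishing at all the $\mathbf b_i$.

In both cases $Q(\mathcal T)U=0$ near the origin. Each $\mathcal T_{j,a}$ lowers the degree of a form by one. Therefore $Q(\mathcal T)$ annihilates each homogeneous Taylor term of $U$, including $P/k!$. ∎

This equation prevents $P$ from being nearly constant around any real direction. Let $G\ge2$, $\tau=(nk)^{-1/2}$ and $\rho=\tau/(32n)$. We assume
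$$k\ge C_0\,n^7D^6\log^2G,\tag{2}$$
where $C_0$ is a large absolute constant. We write $\Pi(\mathbf w,r)$ for the closed polydisc of $\mathbb C^n$ with center $\mathbf w$ and radius $r$.

**Lemma 2** *Suppose that $P(\mathbf e_1)\ne0$. There is $\mathbf x\in\Pi(0,\rho)$ with $x_1=0$ such that $|P(\mathbf e_1+\mathbf x)|>2G\,|P(\mathbf e_1)|$.*

**Proof** Suppose not, and normalize $P(\mathbf e_1)=1$. Put $F(\mathbf w)=e^{-k(w_1-1)}P(\mathbf w)$. On $\Pi(\mathbf e_1,\rho/2)$ we have $|w_1|\ge1/2$, so
$$|F(\mathbf w)|=\big|w_1e^{-(w_1-1)}\big|^k\,|P(\mathbf w/w_1)|\le e^{k|w_1-1|^2/2}\,2G\le4G .$$
We will find a point around which both $F$ and $Q$ are well controlled, and evaluate the equation of Lemma 1 there.

*Control of $F$.* Let $M=\lceil\log_2(4G)\rceil$ and $r=\rho/(2M)$. The maxima of $|F|$ on $\Pi(\mathbf e_1,jr)$, $0\le j\le M$, lie between $1$ and $4G$. Two consecutive ones therefore have ratio at most $2$. Let $\mathbf w_0$ be a maximum point in the smaller of these two polydiscs.

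After dividing $F$ by a constant, we have $F(\mathbf w_0)=1$ and $|F|\le2$ on $\Pi(\mathbf w_0,r)$. The Schwarz lemma applied to $F-1$ gives $|F|\ge1/2$ on $\Pi(\mathbf w_0,r/6)$.

*Control of $Q$.* Let $\mathbf c$ maximize $|Q|$ on $\Pi(\mathbf w_0,r/6)$, and normalize $Q(\mathbf c)=1$. A polynomial of degree at most $D$ bounded by $1$ on a disc is bounded by $(1+1/D)^D<3$ on the concentric disc enlarged by the factor $1+1/D$. Applying this on the complex lines through $\mathbf w_0$ gives $|Q|\le3$ on $\Pi(\mathbf c,r_1)$, where $r_1=r/(6D)$. By Cauchy's estimates,
$$\Big|\sum_{a_{s+1},\dots,a_D}Q_{a_1\dots a_D}c_{a_{s+1}}\cdots c_{a_D}\Big|=\frac{(D-s)!}{D!}\,|\partial_{a_1}\cdots\partial_{a_s}Q(\mathbf c)|\le3\binom Ds^{-1}r_1^{-s}.\tag{3}$$

*The equation at $\mathbf c$.* We have $k^{-2}e^{-kw_1}\mathcal T_{j,a}e^{kw_1}=c_a\mathcal A+\mathcal E_{j,a}$, where
$$\mathcal A=1+\frac{2\partial_1}{k}+\frac{\Delta}{k^2},\qquad \mathcal E_{j,a}=(w_a-c_a)\mathcal A-(n-2j-2)\Big(\frac{1_{a=1}}{k}+\frac{\partial_a}{k^2}\Big).$$
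Lemma 1 becomes
$$\sum Q_{a_1\dots a_D}(c_{a_D}\mathcal A+\mathcal E_{D-1,a_D})\cdots(c_{a_1}\mathcal A+\mathcal E_{0,a_1})F=0.\tag{4}$$

Put $r_2=r_1/(200n)$. By (2),
$$kr_2=\frac{\sqrt k}{76800\,n^{5/2}DM}\ge100\,nD^2 .$$
We estimate the $D$ successive operators in supremum norm. We start on $\Pi(\mathbf c,r_2)$, where $|F|\le2$, and reduce the radius by $r_2/D$ at each application. Let $\gamma=D/(kr_2)\le1/(100nD)$. Cauchy's estimates and $|n-2j-2|\le2nD$ give, at each application,
$$\|\mathcal A-1\|\le2\gamma+2n\gamma^2\le\frac1{20D},\qquad\|\mathcal E_{j,a}\|\le1.05\,r_2+\frac{2nD(1+\gamma)}k\le2r_2 .$$

Now expand (4) at $\mathbf c$. The terms with no factor $\mathcal E$ add up to $\mathcal A^DF(\mathbf c)$, whose modulus is at least $\frac12-2(e^{1/20}-1)>\frac13$.

For the terms with $s\ge1$ factors $\mathcal E$, there are $\binom Ds$ choices of positions and $n^s$ choices of their indices. By (3), all these terms together contribute at most
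$$\sum_{s\ge1}n^s\cdot3r_1^{-s}\cdot(2r_2)^s\cdot2e^{1/20}\le7\sum_{s\ge1}100^{-s}<\frac1{10}.$$
This contradicts (4). ∎

The next lemma shows that a random choice finds such a tilt. We use the Remez inequality of Brudnyi and Ganzburg [8]. If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ has positive measure, and $R$ is a real polynomial of degree at most $s$, then
$$\sup_V|R|\le\big(4d\,|V|/|E|\big)^s\sup_E|R| .$$

Given a real unit vector $\mathbf v$, complete it to an orthonormal basis. A *random tilt* of $\mathbf v$ is a vector $\mathbf g\perp\mathbf v$ whose other $n-1$ coordinates are independent and uniform on $[-\tau,\tau]$. Note that $\|\mathbf g\|^2\le1/k$.

**Lemma 3** *Assume (2) and $P(\mathbf v)\neq0$. With probability at least $1/2$, a random tilt satisfies*
$$\max_{t\in\mathbb C,\ |t|=1}|P(\mathbf v+t\mathbf g)|>G\,|P(\mathbf v)| .$$

**Proof** Take $\mathbf v=\mathbf e_1$ and normalize $P(\mathbf v)=1$. For $x_1=0$, write $P(\mathbf v+\mathbf x)=\sum_sP_s(\mathbf x)$ with $P_s$ homogeneous of degree $s$.

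If the claim fails, Cauchy's estimate in $t$ gives $|P_s|\le G$ on at least half of the cube $[-\tau,\tau]^{n-1}$. The Remez inequality then gives $|P_s|\le(8n)^sG$ on the whole cube.

For complex $\mathbf x$, the coefficient of $e^{\mathrm is\varphi}$ in $P_s(\operatorname{Re}(e^{\mathrm i\varphi}\mathbf x))$ is $2^{-s}P_s(\mathbf x)$. Thus $|P_s|\le(16n)^sG$ on the polydisc of radius $\tau$, and $|P_s|\le2^{-s}G$ on the polydisc of radius $\rho$. Summing over $s$ contradicts Lemma 2. ∎

### 3.2. Finite difference analysis

The plane that we search may pass very close to a minimum without our knowing it. We therefore need an inequality which assumes no regularity. Write
$$\delta^k_{\mathbf u}f(\mathbf x)=\sum_{j=0}^k(-1)^{k-j}\binom kjf(\mathbf x+j\mathbf u).$$

Let $A$ be the Taylor series of $\arcsin$ truncated after degree $k^2$, and let $\sigma(\theta)=A(\sin\theta)$. The coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence the moduli of the Fourier coefficients of $\sigma$ sum to at most $\pi/2$. We also have
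$$|\theta-\sigma(\theta)|\le\pi\,(2|\theta|/\pi)^k\qquad(|\theta|\le\pi/2).\tag{5}$$
Indeed the left side is at most $\frac\pi2|\sin\theta|^{k^2}$. With $|\theta|=\frac\pi2(1-y)$ we have $|\sin\theta|=\cos(\pi y/2)\le1-y^2$, and
$$(1-y^2)^{k^2}\le(1-y)^ke^{ky-(k^2-k)y^2}\le2(1-y)^k.$$

Fix a complex $t$ with $|t|=1$, and put $\alpha=(1+t)/2$ and $\beta=(1-t)/2$. For real $x,y$ we have $|\alpha x+\beta y|\le\max(|x|,|y|)$.

For $h>0$, let $I_h$ be the finite linear combination of point evaluations on $\mathbb R^2$ determined by its symbol
$$I_h\big(e^{\mathrm i\langle\xi,\cdot\rangle}\big)=(\mathrm i/h)^k\big(\alpha\,\sigma(h\xi_1)+\beta\,\sigma(h\xi_2)\big)^k.$$
Its nodes lie in $[-k^3h,k^3h]^2$, and the moduli of its weights sum to at most $(\pi/h)^k$. The symbol is $\mathrm i^k(\alpha\xi_1+\beta\xi_2)^k+O(\|\xi\|^{k+1})$. Therefore $I_hf=(\alpha\partial_1+\beta\partial_2)^kf(0)$ when $f$ is a polynomial of degree at most $k$.

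**Lemma 4** *For every function $f:\mathbb R^2\to\mathbb R$ and every $h>0$,*
$$|I_{kh}f-I_{(k+1)h}f|\le120\,k^5\,h^{-k}\max|\delta^k_{h\mathbf e_a}f(h\mathbf q)|,$$
*where the maximum is over $a\in\{1,2\}$ and $\mathbf q\in\mathbb Z^2$ with $\|\mathbf q\|_\infty\le2k^4$.*

**Proof** By scaling take $h=1$. For $j=0,1$ put
$$\sigma_j(\theta)=\frac{\sigma((k+j)\theta)}{k+j},\qquad \lambda_j=\frac{\pi}{2(k+j)}.$$
Both functions are bounded in modulus by $\lambda_0$. For $|\theta|\le\pi$ let $y=\min(|\theta|,\lambda_1)$. Using (5) when $|\theta|\le\lambda_1$ and the bound $\lambda_0$ otherwise, we get
$$|\sigma_0(\theta)-\sigma_1(\theta)|\le4\lambda_0(y/\lambda_1)^k.$$
Moreover $|e^{\mathrm i\theta}-1|^k\ge y^k(1-y^2/24)^k\ge0.97\,y^k$.

The symbol of $I_k-I_{k+1}$ is $\mathrm i^k(R_1+R_2)$, where
$$\begin{aligned}R_1&=(\alpha\sigma_0(\xi_1)+\beta\sigma_0(\xi_2))^k-(\alpha\sigma_1(\xi_1)+\beta\sigma_0(\xi_2))^k,\\R_2&=(\alpha\sigma_1(\xi_1)+\beta\sigma_0(\xi_2))^k-(\alpha\sigma_1(\xi_1)+\beta\sigma_1(\xi_2))^k.\end{aligned}$$
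Since $(\lambda_0/\lambda_1)^k\le e$,
$$|R_a|\le k\lambda_0^{k-1}|\sigma_0(\xi_a)-\sigma_1(\xi_a)|\le12k\,|e^{\mathrm i\xi_a}-1|^k .$$
Thus $R_a/(e^{\mathrm i\xi_a}-1)^k$ is a trigonometric polynomial bounded by $12k$, with frequencies in $[-2k^4,2k^4]^2$. By Parseval and Cauchy–Schwarz, the moduli of its coefficients sum to at most $(4k^4+1)\,12k\le60k^5$. The lemma follows because $e^{\mathrm i\langle\xi,\mathbf q\rangle}(e^{\mathrm i\xi_a}-1)^k$ is the symbol of $f\mapsto\delta^k_{\mathbf e_a}f(\mathbf q)$. ∎

## 4. THE ALGORITHM

### 4.1. Description

The parameters are
$$Y=\frac{8mk^4}\epsilon,\quad\eta=Y^{-3k},\quad h_j=\eta\Big(1+\frac1k\Big)^j,\quad J=\lceil8k^2\log Y\rceil,\quad G=1000\,k^5J,$$
where $k\ge4$ is the least integer for which (2) holds. Since $\log G=O(\log k+\log\ell)$, we have $k\le(nD\log\ell)^{O(1)}$. For $C$ large enough, the tolerance in Theorem 1 therefore satisfies $\nu\le\eta^{k+1}$.

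We truncate the answers of the oracle so that
$$|\tilde U(\mathbf x)|\le4m(1+\|\mathbf x\|)/\epsilon.\tag{6}$$
This preserves the tolerance, since $U$ satisfies the same bound where $d(\mathbf x)\ge\epsilon/2$.

The *score* of a point $\mathbf x$ and a step $\mathbf u\ne0$ is
$$S(\mathbf x,\mathbf u)=\|\mathbf u\|^{-k}\,|\delta_{\mathbf u}^k\tilde U(\mathbf x)| .$$
The identity $(X^2-1)^k=(X+1)^k(X-1)^k$ shows that a step can be halved without lowering the score:
$$S(\mathbf x,\mathbf u)\le\max_{0\le j\le k}S(\mathbf x+j\mathbf u/2,\ \mathbf u/2).\tag{7}$$

The state of the algorithm is a pair $(\mathbf z,\mathbf u)$ with $\eta\le\|\mathbf u\|<2\eta$. The initial state is $(2k\mathbf e_1,\eta\mathbf e_1)$. One round goes as follows.

1) Let $\mathbf v=\mathbf u/\|\mathbf u\|$. Draw a new random tilt $\mathbf g$ of $\mathbf v$ and put $\mathbf w_\pm=\mathbf v\pm\mathbf g$.

2) Compute the scores of the pairs $\big(\mathbf z+h_j(q_1\mathbf w_++q_2\mathbf w_-),\ h_j\mathbf w_\pm\big)$ for $0\le j<J$, both signs, and all integers $|q_1|,|q_2|\le2k^4$. Let $S^*$ be the largest.

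3) If $S^*<2S(\mathbf z,\mathbf u)$, the round *fails* and the state is kept. Otherwise take a pair of score $S^*$ and apply (7) until its step is shorter than $2\eta$. The result is the new state.

Let $T=\lceil2k\log_2Y\rceil+1$. The algorithm returns $\mathbf z$ as soon as the score exceeds $Y^k$, or after $\lceil\log_2(T/p)\rceil$ consecutive failures.

### 4.2. Analysis

**Lemma 5** *Let $(\mathbf z,\mathbf u)$ be a state with $d(\mathbf z)\ge\epsilon$, and let $f(\mathbf y)=\tilde U(\mathbf z+y_1\mathbf w_++y_2\mathbf w_-)$. For every tilt $\mathbf g$ and every $|t|=1$,*
$$\big|S(\mathbf z,\mathbf u)-|P(\mathbf v)|\big|\le Y^{-k}/8,\qquad|I_{k\eta}f-P(\mathbf v+t\mathbf g)|\le Y^{-k}/8 .$$

**Proof** We have $\alpha\mathbf w_++\beta\mathbf w_-=\mathbf v+t\mathbf g$. Both errors would therefore vanish if $\tilde U$ were the Taylor polynomial of $U$ of degree $k$ at $\mathbf z$. By (1), the Taylor remainder at distance $r\le\epsilon/2$ is at most $2m(r/\epsilon)^{k+1}$.

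Both finite difference formulas use nodes within $4k^4\eta\le\epsilon/2$ of $\mathbf z$, and the moduli of their weights sum to at most $(2/\eta)^k$. Each error is thus at most
$$(2/\eta)^k\big(2m(4k^4\eta/\epsilon)^{k+1}+\eta^{k+1}\big)\le2Y^{k+1}\eta\le Y^{-k}/8.\qquad∎$$

**Lemma 6** *From a state with $d(\mathbf z)\ge\epsilon$ and score $S\ge Y^{-k}$, a round fails with probability at most $1/2$.*

**Proof** Lemma 5 gives $|P(\mathbf v)|\ge7S/8$. By Lemma 3, with probability at least $1/2$ there is $|t|=1$ such that $|P(\mathbf v+t\mathbf g)|\ge7GS/8$. Define $I_h$ with this $t$, which the algorithm does not need to know. Lemma 5 gives
$$|I_{k\eta}f|\ge7GS/8-S/8 .$$

We next show that $I_Hf$ is negligible at the largest scale $H=kh_J$. We have $H\ge\eta e^{J/(2k)}\ge Y^k\ge Y^4$. From (1) and $|P(\mathbf v)|\ge\frac78Y^{-k}$ we get $d(\mathbf z)\le Y^2$, hence $\|\mathbf z\|\le Y^2+1$. The points $\mathbf x$ at which $I_Hf$ evaluates $\tilde U$ thus satisfy $1+\|\mathbf x\|\le5k^3H$. By (6),
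$$|I_Hf|\le(\pi/H)^k\,20mk^3H/\epsilon\le Y^{k+1}H^{1-k}\le Y^{5-3k}\le S/8 .$$

Since $(k+1)h_j=kh_{j+1}$, the differences in Lemma 4 telescope over $h=h_0,\dots,h_{J-1}$. Using $\|\mathbf w_\pm\|^k\le(1+1/k)^{k/2}<2$, we obtain
$$240\,k^5J\,S^*\ge|I_{k\eta}f-I_Hf|\ge\tfrac78GS-\tfrac14S\ge\tfrac12GS=500\,k^5J\,S .$$
Hence $S^*\ge2S$. ∎

**Proof of Theorem 1** In the initial state, the angles in (1) are at most $\arcsin\frac1{2k}\le\frac\pi{4k}$. Therefore $|P(\mathbf e_1)|\ge(2k+1)^{-k}\ge2Y^{-k}$, and by Lemma 5 the initial score is at least $Y^{-k}$. Each change of state at least doubles the score, so rounds are played from at most $T$ states.

By (1) and Lemma 5, a state with $d(\mathbf z)\ge\epsilon$ has score at most $2m(k-1)!\,\epsilon^{-k}+1\le Y^k$. A wrong output therefore requires $\lceil\log_2(T/p)\rceil$ consecutive failures at such a state. By Lemma 6 this has conditional probability at most $p/T$ at each state, and at most $p$ in total.

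There are at most $T\lceil\log_2(T/p)\rceil$ rounds. Each computes $O(k^8J)$ scores, including those used in the halvings, and each score takes $k+1$ queries. The total is $O(k^{12}\log^2Y\,\log(T/p))$ queries, with $n^{O(1)}$ operations per query. Since $\log Y=\ell+4\log k$, this is within the stated bound. ∎

## 5. CONSEQUENCE ON THE DNN MODEL

### 5.1. Mirror images

The minima produced by the symmetries of a DNN are not independent. They are the images of one vector under a group of coordinate permutations. Theorem 1 applies to them directly.

**Corollary 1** *Let the $\mathbf b_i$ be the orbit of a vector of norm at most $R$ under any group of coordinate permutations, with $R\ge2$ known. With probability at least $1/2$, one of them can be found to accuracy $\epsilon$ with cost and number of oracle digits polynomial in $n$ and $\log(R/\epsilon)$. If the vector has integer coordinates, one of them can be found exactly.*

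**Proof** Rescale by $R$. This changes $U$ by an additive constant, which does not affect the scores and can be included in the truncation (6) by subtracting the first answer of the oracle. Explicitly, replace $\tilde U$ by $\tilde U-\tilde U(3\mathbf e_1)$, and use the upper bound $m=4n^{n-1}\geq 4\,n!$. The rescaled potential is then shifted by a constant of modulus at most $3\,n!+\nu$, so it still satisfies (6). The stencils $I_h$ annihilate constants, so the proof of Theorem 1 is unchanged. We have $D\le4n^2$. For the last claim take $\epsilon=1/3$ and round the coordinates. ∎

For the model of the network which computes the maximum of $N$ numbers, the cost is polynomial in $N$.

### 5.2. Low precision

The algorithm reads small fluctuations of $U$ around its mean. When they are masked, the black hole does hide the minima. We show this in the random model of [1], scaled to fit in the unit ball. The proof is the standard argument for statistical queries, which goes back to Kearns [9].

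**Theorem 2** *Let the $\mathbf b_i$ be independent and uniform in $[-n^{-1/2},n^{-1/2}]^n$, and let $0<\nu\le m$. There is an oracle of tolerance $\nu$ with which any algorithm making $q$ queries returns a point $\mathbf z$ with $d(\mathbf z)\le1/5$ with probability at most*
$$m2^{-n}+2q\,e^{-c\nu^2/m},$$
*where $c>0$ is an absolute constant.*

**Proof** The unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence for every $\mathbf x$ and $r>0$,
$$\mathbf P(\|\mathbf x-\mathbf b_1\|\le r)\le(2.1\,r)^n.\tag{8}$$
The variable $Z=\log\big((1+\|\mathbf x\|)/\|\mathbf x-\mathbf b_1\|\big)$ is nonnegative and satisfies $\mathbf P(Z>y)\le7e^{-y}$. This follows from $Z\le\log3$ when $\|\mathbf x\|\ge2$, and from (8) otherwise. Bernstein's inequality for independent variables with exponential tails gives, uniformly in $\mathbf x$,
$$\mathbf P\big(|U(\mathbf x)-\mathbf E[U(\mathbf x)]|>\nu\big)\le2e^{-c\nu^2/m}.$$

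Let the oracle answer $\mathbf E[U(\mathbf x)]$ whenever this is an admissible answer, and $U(\mathbf x)$ otherwise. Fix the random choices of the algorithm and run it on the answers $\mathbf E[U(.)]$. This gives at most $q$ query points and an output, none of which depend on the $\mathbf b_i$.

The real run differs from this one with probability at most $2qe^{-c\nu^2/m}$. By (8), the fixed output is within $1/5$ of some $\mathbf b_i$ with probability at most $m2^{-n}$. ∎

Take $\nu=m^{3/4}$, with $n,m\to\infty$ and $\log m=o(n)$. Then $e^{\Omega(\sqrt m)}$ queries are needed, although $\frac1m\log L_m$ is known up to $m^{-1/4}$.

## 6. CONCLUSION

The quasi black hole is an obstacle to gradient descent and to methods of low precision. With polynomially many digits, a global minimum can be found in polynomial time throughout the regime of [1], for every position of the minima.

The result concerns the model loss $L_m$, not the empirical loss of an actual DNN, and the exponent $C$ is far too large for practical use. We do not know whether a cost polynomial in $n$ and $\log m$ is possible for odd $n$ when $\log m\gg n\log n$. The exact tolerance at which the problem becomes hard, between Theorems 1 and 2, is also open.
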